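# Day-dependent incentives in the vaccination game among influencers: optimal cost at high reliability and the number of days needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vaccination game of Singh and Kavitha, a leader pays $M$ identical influencers so that at least $k$ of them vaccinate within $n$ days, except with probability $\delta$. Incentives there do not depend on the day, and at the selected equilibrium nobody moves before the last day. We ask what the other days are worth.

For $k<M$ and side-effect data of finite variance, we determine the limit as $\delta\to0$ of the least expected payment, over all non-negative payment schemes and all symmetric equilibria. It equals $x(k+R_n)$, where $x$ is the expected cost of one vaccination and $R_n$ is the value of an explicit overshoot problem. For every $\delta$, posted incentives depending on the day, the count and the current side-effect estimate cost at most this amount, at a unique symmetric subgame-perfect equilibrium. The number of days needed for $R_n\le1$ is
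$$\log_2\log_2\big(2\min\{k,M-k\}\big)+\log^*(M-k)$$
up to an absolute additive constant, and we give the corresponding law for every other tolerance.

If the side-effect data are unbounded, posted incentives that depend only on the day and the count have limiting cost $Mx$, however many days are available.

## 1 Introduction

Public figures who take a vaccine can change how the public responds to it. Singh and Kavitha [1] model this by a game with three layers. They show that a vaccine supply policy determines a threshold $k$: eradication is ensured exactly when at least $k$ of the $M$ influencers vaccinate. The leader offers incentives over $n$ decision days, during which the influencers learn about side-effects. It must keep the probability of missing the threshold at most $\delta$.

The incentive in [1] may depend on how many influencers have vaccinated, but not on the day. At the equilibrium that the influencers prefer, they all wait until the last day and then randomize once. A small $\delta$ therefore forces the leader to pay for nearly all $M$ vaccinations, even if it needs only one. With unbounded side-effect data the payment tends to infinity as $\delta\to0$, and $k=M$ is the cheapest threshold [1, Theorem 5 and its proof].

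The leader thus has $n$ days and uses one. We ask two questions. *How little can it pay if the days are used as well as possible? How many days does it need in order to pay for about $k$ vaccinations rather than $M$?* We keep the symmetric equilibria of [1], so the leader cannot simply name $k$ volunteers.

Symmetric randomization in threshold games goes back to Palfrey and Rosenthal [2] and Diekmann [3]. The best common volunteering probability for one round and one volunteer is studied by Bergstrom [4]. Bliss and Nalebuff [5] and Weesie [6] study the timing of volunteering, and Ghosh and Hummel [7] study rewards that implement a desired level of participation.

The techniques closest to ours come from two problems without strategic agents. Bartroff [8] samples a Brownian motion in stages until it crosses a boundary. He obtains asymptotically optimal rules in the regime where a bounded number of stages is used, with stage sizes that follow the iterates of $b\mapsto\sqrt{b\log b}$. Lenzen, Parter and Yogev [9], building on [10], balance balls in bins in a number of rounds of order $\log\log+\log^*$, and use anti-concentration for a lower bound. We take from these works the ideas of aiming short of the target and of limiting each round's progress by its fluctuations. Our problem has a finite pool and a hard deadline. We determine the number of rounds up to an additive constant, uniformly in the pool, the target and every tolerance of at least one vaccination.

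Our results, for $k<M$ and data of finite variance, are as follows. As $\delta\to0$, the least payment at a symmetric equilibrium converges to $x(k+R_n)$. Here $x$ is the expected cost of one vaccination, and $R_n$ depends only on $n$, $k$ and $M$. The cost of infection and the shape of the side-effect distribution drop out. The lower bound lets the leader choose any non-negative payments and any symmetric equilibrium. The matching scheme has only one symmetric subgame-perfect equilibrium.

The number of days needed for $R_n\le r$ is a sum of three terms. A doubly logarithmic term is spent approaching the threshold. An iterated logarithm is spent making sure that it is crossed. For small $r$, about $2(M-k)/((M-k+1)r)$ further days are spent waiting for the last volunteer.

With unbounded data, posted incentives achieve this saving only if they track the side-effect estimate. When they do, the ranking of thresholds in [1] can reverse: for $n\ge2$, large $M$ and small $\delta$, thresholds below an explicit fraction of $M$ are cheaper than $k=M$.

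Section 2 states the problem. Sections 3, 4 and 5 treat the overshoot problem, the influencers' game and the leader's optimization. Section 6 gives an example. The proofs are in the appendices.

## 2 Problem statement

We use the influencers' game of [1] with a fixed threshold $k\in\{1,\dots,M\}$, where $M\ge2$. The public layer enters only through $k$. The decision days are $t=1,\dots,n$, and $T=n+1$.

**Side-effects:** The data $\xi_2,\dots,\xi_T$ are i.i.d. and non-negative, with mean $\bar\mu>0$ and finite variance. The value $\xi_t$ is revealed at the start of day $t$. Given a fixed vaccination cost $C_v\ge0$ and an initial estimate $c_1\ge0$, put
$$X_t=C_v+\frac1T\Big(c_1+\sum_{s=2}^t\xi_s+(T-t)\bar\mu\Big),\qquad 1\le t\le T. \tag{1}$$
This martingale is $C_v+\Gamma_t(C_{s_e,t})$ in the notation of [1]. Write $x=X_1$ and $\chi=(E X_n^2)^{1/2}$.

**Influencers:** On each decision day, the susceptible (not yet vaccinated) influencers simultaneously decide whether to vaccinate. Let $Z_t$ be the number vaccinated by the end of day $t$, with $Z_0=0$ and $Z=Z_n$. Let $F=\{Z<k\}$ be the event of failure. A vaccinated influencer bears the cost $X_T$, whose conditional mean on day $t$ is $X_t$. One who never vaccinates bears $C_i\mathbf 1_F$, where $C_i>0$. Each minimizes expected cost minus payment.

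**Schemes:** A *scheme* gives each influencer a non-negative payment, which may be any measurable function of the data and of all the decisions. It is *posted* if an influencer who vaccinates on day $t$ receives $g_t(Z_{t-1},X_t)$ and nothing else is paid. A posted scheme is *unindexed* if $g_t$ does not depend on $X_t$. The schemes of [1] are unindexed and also independent of $t$.

**Equilibria:** A strategy profile is *symmetric* if on each day $t$ all susceptible influencers vaccinate independently with the same probability $p_t$. This probability may depend on the data and the counts observed so far. A symmetric Nash equilibrium (NE) is *perfect* if it is an equilibrium after every history.

**Leader:** Let $U$ be the expected total payment. For $0<\delta<1$, define
$$U_k^*(\delta)=\inf\{U:\ \text{a scheme and a symmetric NE of it with } P(F)\le\delta\}. \tag{2}$$
Let $U_k^{\rm un}(\delta)$ be the same infimum over unindexed schemes.

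Logarithms without a base are natural. We put $\log^*a=0$ for $a\le1$, and $\log^*a=1+\log^*(\log a)$ otherwise. All constants in $O(\cdot)$ are absolute.

| Symbol | Meaning |
|---|---|
| $m=M-k$ | number of influencers who are not needed |
| $\kappa$ | $\min\{k,m\}$ |
| $d$ | deficit: $k$ minus the current count |
| $R_n(d)$ | least expected overshoot with $n$ days left |
| $\rho_n$ | $R_n(1)$ |
| $D(r)$, $D_1(r)$ | least $n\ge1$ with $R_n(k)\le r$, respectively $\rho_n\le r$ |
| $J(B)$ | $\log_2(1+\log\kappa/\log B)$, for $B>1$ |

Table 1: Notation

## 3 Overshoot problem

In this section $m\ge1$ and there are no incentives. A controller chooses the common probability on each day. It must reach the threshold with certainty, and it minimizes the expected overshoot $E(Z-k)$. If a deficit remains on the last day, it has to vaccinate everyone.

Accordingly, put $R_n(d)=-d$ for $-m\le d\le0$. For $d\ge1$ put
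$$R_1(d)=m,\qquad R_{n+1}(d)=\min_{0\le p\le1}E\,R_n(d-Y),\quad Y\sim{\rm Bin}(d+m,p). \tag{3}$$
Clearly $0\le R_{n+1}\le R_n\le m$. Every minimizer in (3) is smaller than $1$. Indeed, $p=1$ gives the value $m$, whereas any $p\in(0,1)$ gives $Y=d$ with positive probability.

**One missing volunteer:** This case can be solved exactly, and it controls the others. Define
$$\Phi(A)=m\big(1-(1+A)^{-1/m}\big),\qquad A\ge0.$$
The proofs for this section are in Appendix A.

**Lemma 1.** *(i) We have $\rho_1=m$ and $\rho_{n+1}=\Phi(\rho_n)$. For $d=1$, the minimizer in (3) is $p=1-(1+\rho_n)^{-1/m}$.*

*(ii) For all $n,d\ge1$, we have $\rho_n\le R_n(d)\le4d+4\rho_n$.*

**Lemma 2.** *(i) For $1\le r\le m$, we have $|D_1(r)-\log^*m+\log^*r|\le4$.*

*(ii) For $0<r\le1$, we have $D_1(r)=\log^*m+\dfrac{2m}{(m+1)r}+O(\log(2/r))$.*

**Many missing volunteers:** One day can replace a large deficit by roughly its square root, and cannot do much better. The next two lemmas make this precise.

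**Lemma 3.** *Let $0<\eta<1$, $0<A\le\rho_n$ and $B=144(1+A)/\eta^2$. If $j=0$, or if $j\ge1$ and $\kappa\ge B^{2^j}$, then $R_{n+j}(k)\ge(1-\eta)A$.*

For real $b\ge1$, write $G_n(b)=\max\{R_n(d):1\le d\le b\}$.

**Lemma 4.** *If $\beta\ge\max\{10^8,\rho_n\}$, there is an integer $1\le j\le J(\beta)+2$ such that $R_{n+j}(k)\le G_n(\beta)+34/\beta$.*

A moderate deficit can then be brought down to one slowly, with little risk of overshooting.

**Lemma 5.** *For $0<\lambda\le1/3$ and integers $n,d\ge1$ and $L\ge0$,*
$$R_{n+L}(d)\le\rho_n+L(e\lambda)^3+(8+3\rho_n)(1-\lambda/2)^L(d-1).$$

These lemmas give the number of days for every tolerance. For $r\ge m$, trivially $D(r)=1$.

**Theorem 1 (Number of days).** *The following hold uniformly in $M>k\ge1$.*

*(i) For $1\le r\le m$,*
$$D(r)=\log_2\Big(1+\frac{\log\kappa}{\log(1+r)}\Big)+\log^*m-\log^*r+O(1).$$

*(ii) For $0<r\le1$,*
$$D(r)=\log_2\log_2(2\kappa)+\log^*m+\frac{2m}{(m+1)r}+O\big(r^{-2/3}\log(2/r)\big).$$

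For a short campaign, the same tools give the following counterpart of the Brownian rates in [8].

**Theorem 2 (Few days).** *For $M>k\ge1$ and $n\ge2$,*
$$\frac{\kappa^{2^{1-n}}}{1152}-\frac12\ \le\ R_n(k)\ \le\ 40\log(m+1)\,\kappa^{2^{1-n}}+n.$$

**Remark:** If $n$ is fixed and $k/M\to\alpha\in(0,1)$ as $M\to\infty$, then $R_n(k)=M^{2^{1-n}+o(1)}$. Each extra day takes a square root of the waste. For $k=1$, each extra day takes roughly a logarithm of it.

### Summary of the overshoot problem

- Lemma 1 solves the problem for one missing volunteer.
- Theorem 1 shows that the days spent approaching the threshold and the days spent crossing it add up.

## 4 Game among influencers

Let $k<M$. We now make strategic influencers follow the controller's policy.

**Construction of a scheme:** For $t<n$ and $0\le z<k$, let $p_t^*(z)<1$ be a minimizer in the definition of $R_{n-t+1}(k-z)$. Put
$$\varepsilon=\min\{\bar\mu/T,\ C_i\delta\},\qquad \pi_*=\min_{z<k}\prod_{t<n}\big(1-p_t^*(z)\big)^{M-1}\in(0,1].$$
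We define the *shortfall* $y_t(z)$, which is the part of the vaccination cost left to the influencer. Set $y_t(z)=0$ for $z\ge k$. For $z<k$, define backwards in $t$
$$y_n(z)=\varepsilon\pi_*^{\,z},\qquad y_t(z)=E\,y_{t+1}(z+Y'),\quad Y'\sim{\rm Bin}\big(M-1-z,\ p_t^*(z)\big). \tag{4}$$
The leader posts
$$g_t(z,X_t)=\big(X_t-y_t(z)\big)\mathbf 1_{\{z<k\}}. \tag{5}$$
The recursion makes an influencer indifferent when the others use $p_t^*(z)$. The factor $\pi_*^{\,z}$ keeps the shortfalls monotone in $z$, which excludes every other probability. The proofs for this section are in Appendix B.

**Theorem 3 (Unique symmetric equilibrium).** *Let $k<M$ and $0<\delta<1$. The payments (5) are non-negative, and the resulting game has exactly one symmetric perfect equilibrium. At this equilibrium,*
$$P(F)\le\delta\qquad\text{and}\qquad U\le x\big(k+R_n(k)\big).$$

**Remarks:** i) The leader need not observe $X_t$ during the campaign. Paying $X_T-y_t(z)$ afterwards gives the same expected costs. When $C_v\ge\varepsilon$, this amounts to compensation for side-effects plus a fee $C_v-y_t(z)\ge0$ announced in advance.

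ii) For $k=1$, Lemma 1 gives $y_t(0)=y_{t+1}(0)/(1+\rho_{n-t})$. The offer becomes less generous every day.

A general scheme might do better by exploiting the influencers' fear of infection. An influencer who refuses to vaccinate changes the counts that the others see, and so changes their later behaviour. The next lemma shows that, for small $\delta$, no symmetric profile can turn this into a serious threat.

**Lemma 6.** *Let $k<M$, and consider a symmetric profile with $P(F)\le\delta$. If one influencer deviates to never vaccinating, the probability of failure is at most $\sqrt{M\delta}$. Consequently, if the profile is an NE of some scheme, then*
$$U\ge E[X_nZ]-C_iM^{3/2}\sqrt\delta. \tag{6}$$

### Summary of the game among influencers

- Theorem 3 implements the controller's policy on days $1,\dots,n-1$, and meets the reliability requirement on day $n$.
- Lemma 6 shows that, for small $\delta$, the leader must cover almost the full expected cost of the vaccinations.

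## 5 Leader's optimization

The scheme (5) is asymptotically optimal among all schemes. The proofs for this section are in Appendix C.

**Theorem 4 (Optimal cost).** *Let $k<M$. For every $0<\delta<1$,*
$$x\big(k+R_n(k)\big)\ \ge\ U_k^*(\delta)\ \ge\ x\big(k+R_n(k)\big)-M\chi\,\delta^{1/M}-C_iM^{3/2}\sqrt\delta, \tag{7}$$
*and also*
$$U_k^*(\delta)\ \ge\ x\big(k+R_{n+1}(k)\big)-\big(M\chi+C_iM^{3/2}\big)\sqrt\delta. \tag{8}$$
*In particular, $\lim_{\delta\to0}U_k^*(\delta)=x(k+R_n(k))$.*

The answer to our second question follows at once.

**Corollary 1.** *Let $k<M$ and $r>0$. Then $U_k^*(\delta)\le x(k+r)$ for all $\delta\in(0,1)$ if and only if $n\ge D(r)$, where $D(r)$ satisfies Theorem 1.*

**Remark:** The error in (7) is small only when $\delta$ is very small compared with $1/M$. The error in (8) is already small when $\delta\ll M^{-3}$, for bounded $\chi$ and $C_i$. In that range, permission to fail is worth at most one extra day, up to this error.

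Next we consider posted incentives that ignore the side-effect estimate, and the remaining threshold $k=M$.

**Theorem 5.** *(i) If $k<M$ and $\xi_2$ has unbounded support, then $\lim_{\delta\to0}U_k^{\rm un}(\delta)=Mx$ for every $n$.*

*(ii) For $k=M$, we have $\lim_{\delta\to0}U_M^*(\delta)=\lim_{\delta\to0}U_M^{\rm un}(\delta)=M\,E(X_n-C_i)^+$.*

The reason for (i) is that a later day is a reliable fallback only if its incentive covers almost any bad news about side-effects. An unindexed incentive of that size is also paid when the news is good. In the limit, it is best to pay everyone on the first day.

**Comparison across thresholds:** Put $\theta=E(X_n-C_i)^+/x$. Then $\theta<1$, and $\theta>0$ whenever $n\ge2$ and the data are unbounded.

**Corollary 2.** *Let $k<M$. If $k+R_n(k)<\theta M$, then $U_k^*(\delta)<U_M^*(\delta)$ for all sufficiently small $\delta$. If $k+R_n(k)>\theta M$, the reverse inequality holds for all sufficiently small $\delta$.*

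*Fix $n\ge2$, the costs and the data distribution, and let $M\to\infty$ with $k/M\to\alpha$. For large $M$, the first case occurs if $\alpha<\theta$, and the second if $\alpha>\theta$.*

**Remark:** In [1], the supply policy that minimizes the vaccinated fraction of the public may have a threshold $k<M$. For small $\delta$, it then costs more in incentives than a policy with threshold $M$. For unbounded data, Theorem 5 shows that dependence on the day alone does not remove this conflict. Corollary 2 shows that the scheme (5) removes it whenever $k+R_n(k)<\theta M$.

### Summary of the leader's optimization

For unbounded data and $n\ge2$, the limiting costs as $\delta\to0$ are as follows.

| Incentive depends on | $k<M$ | $k=M$ |
|---|---|---|
| the count, at the equilibrium selected in [1] | $\infty$ | $\infty$ |
| the count and the day | $Mx$ | $\theta Mx$ |
| the count, the day and the estimate | $(k+R_n(k))\,x$ | $\theta Mx$ |

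No non-negative scheme improves on the last row at a symmetric NE.

## 6 Numerical observations

Take the values used in Figure 1 of [1]: $M=40$, $T=20$, $c_1=3$, $\bar\mu=5$, $C_v=1$ and $C_i=5$, with unbounded data. Then $x=5.9$. For $k=1$, the recursion of Lemma 1 gives these rounded values.

| days | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| expected overshoot | 39 | 3.52 | 1.48 | 0.90 | 0.64 |

By (A.3) below, $\rho_{19}\le1/6$. Hence the scheme (5) costs less than $6.9$ for every $\delta$. For the same threshold, the limiting cost of unindexed schemes is $236$. For $k=M$, the limiting optimal cost is at least $40(5.9-5)=36$.

## Conclusions

For thresholds below $M$, symmetric equilibria and vanishing failure probability, the leader's problem reduces exactly to an overshoot problem. The number of days needed to bring the waste down to one vaccination is a double logarithm plus an iterated logarithm, up to a constant.

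Three limitations remain. For fixed $\delta$ we give bounds on the optimal cost, not its value. The constants in Theorem 1 have not been optimized. Finally, the shortfalls (4) can be extremely small, and we do not claim that the equilibrium is robust to differences between the influencers' costs.

## Appendix A: Proofs for the overshoot problem

Since $s/2\le1-e^{-s}\le s$ on $[0,1]$, we have
$$\tfrac12\log(1+A)\le\Phi(A)\le\log(1+A),\qquad 0\le A\le m. \tag{A.1}$$

**Proof of Lemma 1:** We first show that for $d\ge1$, $A\ge0$ and $Y\sim{\rm Bin}(d+m,p)$,
$$E(Y-d)^++A\,P(Y<d)\ge\Phi(A). \tag{A.2}$$
For $d=1$ and $q=1-p$, the left side is $m-(m+1)q+(1+A)q^{m+1}$. It is minimized at $q=(1+A)^{-1/m}$, with value $\Phi(A)$. This proves (i). The choice $p=0$ also shows that $\Phi(A)\le A$.

For $d>1$, represent $Y$ as the number of points in $[0,p]$ among $d+m$ independent uniform points of $[0,1]$. Condition on the $(d-1)$-th smallest point $u$. If $u>p$, the conditional cost is $A\ge\Phi(A)$. Otherwise $Y-(d-1)$ is conditionally ${\rm Bin}(m+1,(p-u)/(1-u))$, and the case $d=1$ applies. This proves (A.2). By induction, $R_n(d)\ge\rho_n$.

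The upper bound in (ii) is clear for $n=1$. Assume it for $n$, and put $\ell=\log(1+\rho_n)$ and $\mu=2d+2\ell$. If $\mu\ge d+m$, then $R_{n+1}(d)\le m\le d+2\ell$. Otherwise choose $p=\mu/(d+m)$. Then
$$P(Y<d)\le2^{d-1}E\,2^{-Y}\le2^{d-1}e^{-\mu/2}\le\frac1{2(1+\rho_n)}.$$
On $\{Y<d\}$ we have $R_n(d-Y)\le4d(1+\rho_n)$. On the complement, $R_n(d-Y)\le Y$. Thus $R_{n+1}(d)\le2d+\mu=4d+2\ell$. In both cases, (A.1) gives $R_{n+1}(d)\le4d+4\rho_{n+1}$. ∎

**Proof of Lemma 2:** By (A.1), the sequence $\rho_n$ is positive and decreases to zero.

(i) By (A.1), $4\rho_{n+1}\ge2\log(1+\rho_n)\ge\log(4\rho_n)$. So $\log^*(4\rho_n)$ falls by at most one at each step. At $n=D_1(r)$ this gives
$$\log^*m-(n-1)\le\log^*(4r)\le\log^*r+2,$$
where we used $\log\log(4r)\le r$. This proves the lower bound.

Let $n_0$ be the first $n$ with $\rho_n<r+2$. For $n<n_0$ we have $\rho_n\ge3$, and so
$$\rho_{n+1}-1\le\log\big((1+\rho_n)/e\big)\le\log(\rho_n-1).$$
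If $n_0>1$, it follows that $\log^*r\le\log^*(\rho_{n_0-1}-1)\le\log^*m-(n_0-2)$. Hence $n_0\le\log^*m-\log^*r+2$, which also holds if $n_0=1$. Finally, $\rho_{n_0+2}\le\log(1+\log(r+3))\le r$.

(ii) Put $\gamma=2m/(m+1)\in[1,2)$. For $0<A\le1$, Taylor expansion gives $\Phi(A)=A-A^2/\gamma+O(A^3)$, uniformly in $m$. Also $A/4\le\Phi(A)\le\log(1+A)\le A/(1+A/3)$. Therefore
$$\frac1{\Phi(A)}-\frac1A\ge\frac13,\qquad\frac1{\Phi(A)}-\frac1A=\frac1\gamma+O(A). \tag{A.3}$$
Let $n_1=D_1(1)=\log^*m+O(1)$. Either $\rho_{n_1}=m=1$ or $\rho_{n_1}\ge\Phi(1)$, so $1/4\le\rho_{n_1}\le1$. The first part of (A.3) gives $\rho_{n_1+j}\le3/(j+3)$. Summing the second part then gives
$$1/\rho_{n_1+j}=j/\gamma+O(\log(j+2)).$$
Take $j=D_1(r)-n_1$, so that $0\le j\le3/r$. If $j=0$, then $r\ge1/4$. Otherwise $1/\rho_{n_1+j-1}<1/r\le1/\rho_{n_1+j}$. In both cases, $j=\gamma/r+O(\log(2/r))$. ∎

**Proof of Lemma 3:** Robbins [11] shows that $N!=\sqrt{2\pi N}(N/e)^Ne^{a_N}$ with $1/(12N+1)<a_N<1/(12N)$. For $Y\sim{\rm Bin}(N,p)$ and $0<y<N$, the probability $P(Y=y)$ is largest at $p=y/N$. Hence
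$$P(Y=y)\le\Big(\frac1{2\pi}\Big(\frac1y+\frac1{N-y}\Big)\Big)^{1/2}.$$
With $N=d+m$ and $s=\min\{d,m\}$, this gives, for every $p$,
$$P(Y=y)\le s^{-1/2}\qquad\text{whenever }|y-d|\le s/2. \tag{A.4}$$

The case $j=0$ follows from Lemma 1(ii), so assume $j\ge1$ and $\kappa\ge B^{2^j}$. Put $b_i=(\eta^2/144)\,4^{-i}B^{2^i}$. Then
$$b_0=1+A,\qquad 2b_i\le b_{i+1}\le B^{2^{i+1}},\qquad 3b_i/\sqrt{b_{i+1}}=\eta2^{-i-1}.$$
Let $A_0=A$ and $A_{i+1}=(1-\eta2^{-i-1})A_i$. We claim that, for $0\le i\le j$,
$$R_{n+i}(d)\ge A_i\qquad\text{whenever }|d|\ge b_i.$$
For negative $d$ this holds because $R_{n+i}(d)=|d|\ge b_0>A$. For positive $d$ and $i=0$, it follows from Lemma 1(ii).

Suppose the claim holds for some $i<j$, and let $d\ge b_{i+1}$. Since $m\ge\kappa\ge b_{i+1}$, we have $s\ge b_{i+1}\ge2b_i$. At most $3b_i$ integers $y$ satisfy $|y-d|<b_i$. So (A.4) gives $P(|d-Y|<b_i)\le\eta2^{-i-1}$ for every $p$. By (3), $R_{n+i+1}(d)\ge A_{i+1}$, which proves the claim.

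Finally, $k\ge b_j$ and $A_j\ge(1-\eta)A$. ∎

**Common estimates for Lemma 4 and Theorem 2:** We use Bernstein's inequality [12]: a binomial variable $Y$ with variance $\sigma^2$ satisfies
$$P(|Y-EY|\ge h)\le2\exp\Big(-\frac{h^2}{2\sigma^2+2h/3}\Big).$$
Let $1\le h\le b$, $d\ge1$ and $\min\{d,m\}\le b$. Put $\omega=2e^{-h^2/(5b)}$. We claim that
$$R_{n+1}(d)\le G_n(2h)+\min\big\{m\omega,\ 8\sqrt{2b\omega}+4\rho_n\omega\big\}, \tag{A.5}$$
$$R_2(d)\le2h+m\omega. \tag{A.6}$$

For (A.5), take $p=0$ if $d\le2h$. Otherwise take $p=(d-h)/(d+m)$, and write $\zeta=Y-EY$. Then $d-Y=h-\zeta$, and
$$E\zeta^2=\frac{(d-h)(m+h)}{d+m}\le\min\{d,m+h\}\le2b.$$
So $P(|\zeta|\ge h)\le\omega$. If $|\zeta|<h$, then $0<d-Y<2h$. If $|\zeta|\ge h$, Lemma 1(ii) gives $R_n(d-Y)\le\min\{m,\,8|\zeta|+4\rho_n\}$. By Cauchy–Schwarz, $E[|\zeta|;|\zeta|\ge h]\le\sqrt{2b\omega}$. This proves (A.5).

The bound (A.6) is trivial if $h\ge m$. Otherwise take $p=(d+h)/(d+m)$. The variance is at most $\min\{d+h,m\}\le2b$. Hence $0<Y-d<2h$ except with probability at most $\omega$, and (A.6) follows.

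**Proof of Lemma 4:** Let $f(b)=8\sqrt{b\log b}$. For $b\ge\beta$ we have $f(b)\le b/2$. Apply (A.5) with $h=f(b)/2$, so that $\omega\le2b^{-3}$. For $n'\ge n$ we have $\rho_{n'}\le\beta\le b$, and therefore
$$R_{n'+1}(d)\le G_{n'}(f(b))+17/b\qquad\text{if } d\ge1\text{ and }\min\{d,m\}\le b. \tag{A.7}$$
Put $b_0=\max\{\kappa,\beta\}$ and $b_{i+1}=f(b_i)$. Let $j\ge1$ be the first index with $b_j<\beta$. Applying (A.7) with $b_0,\dots,b_{j-1}$ in turn gives
$$R_{n+j}(k)\le G_n(b_j)+\sum_{i<j}17/b_i\le G_n(\beta)+34/\beta.$$

To bound $j$, let $u(b)=b/(256\log b)$. For $b\ge10^8$ we have $\sqrt b\le u(b)\le b$. Since $\log f(b)\ge\frac12\log b$, we also have $u(f(b))\le\sqrt{u(b)}$. Thus
$$\sqrt\beta\le u(b_{j-1})\le b_0^{\,2^{1-j}}.$$
It follows that $2^{j-2}\le\log b_0/\log\beta\le1+\log\kappa/\log\beta$. ∎

**Proof of Lemma 5:** Write the claimed bound as $A_L+c_L(d-1)$, where $A_L=\rho_n+L(e\lambda)^3$ and $c_L=(8+3\rho_n)(1-\lambda/2)^L$. For $d=1$ it holds because $\rho_{n+L}\le\rho_n$. For $L=0$ and $d\ge2$, it follows from Lemma 1(ii).

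Assume the bound for $L$. Let $d\ge2$ and $a=d-1$, and choose $p=\lambda a/(d+m)$. Then
$$R_{n+L}(d-Y)\le A_L+c_L(a-Y)^++(Y-d)^+.$$
For the last term,
$$E(Y-d)^+\le E\binom Y{d+1}\le\frac{(\lambda a)^{d+1}}{(d+1)!}\le(e\lambda)^{d+1}\le(e\lambda)^3.$$
For integers $Y\ge0$ and $a\ge1$, we have $(Y-a)^+\le Y(Y-1)/(2a)$. Hence
$$E(a-Y)^+=a-EY+E(Y-a)^+\le a-\lambda a+\lambda^2a/2\le(1-\lambda/2)a.$$
These two estimates give the bound for $L+1$. ∎

**Proof of Theorem 1:** Let $\gamma=2m/(m+1)$, and note that $J(2)=\log_2\log_2(2\kappa)$. For $1<B\le B'$,
$$0\le J(B)-J(B')\le\log_2(\log B'/\log B). \tag{A.8}$$

*Lower bounds.* Suppose $0<\eta<1$ and $(1-\eta)A>r$, and let $B=144(1+A)/\eta^2$. We claim that
$$D(r)\ge D_1(A)+J(B)-2. \tag{A.9}$$
If $D_1(A)=1$, then $\kappa\le m\le A<B$. So $J(B)<1$, and the claim is trivial. Otherwise let $n=D_1(A)-1$, so that $\rho_n>A$. Let $j$ be the largest non-negative integer with $B^{2^j}\le\kappa$, or $0$ if there is none. Then $j\ge J(B)-2$, and Lemma 3 gives $R_{n+j}(k)>r$. This proves (A.9).

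For $1\le r\le m$, take $A=3r$ and $\eta=1/2$. Since $\log(1+\log(1+3r))\le r$, we have $D_1(3r)\ge D_1(r)-2$. By (A.8), $J(B)=J(1+r)+O(1)$. Lemma 2(i) now gives the lower bound in (i).

For $r\le1/2$, take $A=r/(1-r)\le1$ and $\eta=r/2$. Then $1/A=1/r-1$ and $B\le1152/r^2$. By (A.8), (A.9) and Lemma 2(ii),
$$D(r)\ge J(2)+\log^*m+\gamma/r-O(\log(2/r)).$$
For $1/2<r\le1$, use $D(r)\ge D(1)$.

*Upper bound in (ii).* Put
$$\lambda=r^{2/3},\qquad\beta=r^{-2},\qquad L=\lceil8\lambda^{-1}\log(1/r)\rceil,\qquad r'=r-66Lr^2.$$
There is an absolute constant $r_1\in(0,1)$ such that $r\le r_1$ implies $\lambda\le1/3$, $\beta\ge10^8$ and $r'\ge r/2$. For such $r$, let $n=D_1(r')$. Since $(1-\lambda/2)^L\le r^4$, Lemma 5 gives
$$G_{n+L}(\beta)\le r'+21Lr^2+11r^2.$$
Apply Lemma 4 with $n+L$ in place of $n$. It gives some $j\le J(2)+2$ with
$$R_{n+L+j}(k)\le r'+21Lr^2+45r^2\le r.$$
Moreover, $1/r'-1/r\le132L$. Lemma 2(ii) therefore gives
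$$D(r)\le n+L+j\le J(2)+\log^*m+\gamma/r+O(L),$$
as required. For $r_1<r\le1$, use $D(r)\le D(r_1)$.

*Upper bound in (i).* For $1\le r\le10^9$, use $D(r)\le D(1)$, part (ii) and (A.8). For $r>10^9$, put $\beta=r/10$ and $n=D_1(\beta)$. Since $\log(1+r)\le\beta$, we have $n\le D_1(r)+1$. Lemma 1(ii) gives $G_n(\beta)\le8\beta$. By Lemma 4,
$$R_{n+j}(k)\le8\beta+34/\beta\le r$$
for some $j\le J(\beta)+2\le J(1+r)+3$. Lemma 2(i) completes the proof. ∎

**Proof of Theorem 2:** Put $A=\kappa^{2^{1-n}}/576-1$. If $A\le0$, the lower bound is trivial. Otherwise $0<A\le m=\rho_1$. Apply Lemma 3 starting from one day, with $\eta=1/2$ and $j=n-1$. Here $B^{2^j}=\kappa$, so $R_n(k)\ge A/2$.

For the upper bound, put $\ell=\log(m+1)$ and $b_i=40\ell\,\kappa^{2^{-i}}$. For $b=b_i$ and $h=b_{i+1}/2$, we have $1\le h\le b$ and $h^2=10\ell b$. Thus $m\omega=2m/(m+1)^2\le1/2$. Since $\kappa\le b_0$, we may apply (A.5) for $i=0,\dots,n-3$, and then (A.6) for $i=n-2$. This gives $R_n(k)\le b_{n-1}+(n-1)/2$. ∎

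## Appendix B: Proofs for the influencers' game

**Proof of Theorem 3:** The function $y_n$ is non-increasing. Backward induction in (4) therefore gives $y_t(z)\le y_n(z)$. Keeping only the term $Y'=0$ gives $y_t(z)\ge(1-p_t^*(z))^{M-1}y_{t+1}(z)$ for $z<k$. Hence, for $z<k$,
$$y_t(z+1)\le y_n(z+1)\le\pi_*y_n(z)\le y_t(z)\le\varepsilon.$$
So each $y_t$ is non-increasing, and is positive exactly on $\{z<k\}$. By (1), $X_t\ge\bar\mu/T\ge\varepsilon$ for $t\le n$. The payments are therefore non-negative.

Put $y_{n+1}(z)=C_i\mathbf 1_{\{z<k\}}$. Then $0<y_t(z)\le y_{t+1}(z)$ for $z<k$ and $t\le n$. We prove the following by backward induction. After any history with count $z$ at the start of day $t$, the symmetric perfect continuation exists and is unique, and it gives a susceptible influencer the expected cost $y_t(z)$. At $t=n+1$, this is the terminal cost.

If $z\ge k$, vaccinating costs $X_t>0$ and waiting costs $0$. So nobody vaccinates.

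If $z<k$, vaccinating costs $y_t(z)$. When the others use probability $p$, waiting costs
$$w(p)=E\,y_{t+1}\big(z+{\rm Bin}(M-1-z,p)\big).$$
The function $y_{t+1}$ is non-increasing, positive at $z$, and zero at $M-1\ge k$. So $w$ is continuous and strictly decreasing, with
$$w(0)\ge y_t(z)>0=w(1).$$
An equilibrium with $w(p)>y_t(z)$ would need $p=1$, and one with $w(p)<y_t(z)$ would need $p=0$. Both are impossible. The unique root of $w(p)=y_t(z)$ is thus the unique equilibrium probability, and it gives the cost $y_t(z)$. This completes the induction.

By (4), the root is $p_t^*(z)$ for $t<n$. On day $n$ with $z<k$, the conditional probability of failure is at most the probability that the other influencers alone fall short. The latter equals $w(p)/C_i=y_n(z)/C_i\le\delta$. Hence $P(F)\le\delta$.

At this equilibrium, $R_{n-t}(k-Z_t)$ is a martingale for $0\le t\le n-1$. Nobody vaccinates after the threshold has been reached, so $Z\le k+R_1(k-Z_{n-1})$. Therefore $EZ\le k+R_n(k)$. The counts are independent of the data, and so
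$$U\le\sum_{t\le n}E[X_t(Z_t-Z_{t-1})]=x\,EZ\le x\big(k+R_n(k)\big).\qquad∎$$

**Proof of Lemma 6:** Let $Q$ be the law of play when influencer $j$ never vaccinates and the others follow the profile. Let $S=\prod_{t\le n}(1-p_t)$, evaluated along the realized history.

Fix the data and a record of all the decisions in which $j$ never vaccinates. Its probability under $P$ is $S$ times its probability under $Q$. Therefore
$$E_Q[S;F]\le P(F)\le\delta.$$

For $l\ne j$, let $N_l$ be the event that $l$ never vaccinates. Let $Q_l$ be the law of play when both $j$ and $l$ never vaccinate. The same comparison gives $dQ=S\,dQ_l$ on $N_l$. Thus $S>0$ holds $Q$-almost surely on $N_l$, and $E_Q[1/S;N_l]\le1$.

On $F$ we have $Z\le k-1\le M-2$, so $F\subset\bigcup_{l\ne j}N_l$. Hence $E_Q[1/S;F]\le M-1$. By Cauchy–Schwarz,
$$Q(F)^2\le E_Q[S;F]\;E_Q[1/S;F]\le M\delta.$$

Payments are non-negative, so this deviation costs at most $C_i\sqrt{M\delta}$. At an NE, the same bound holds for each influencer's expected cost. The sum of these costs is at least $E[X_TZ]-U$. Finally, $E[X_TZ]=E[X_nZ]$, because $\xi_T$ is independent of the play. This proves (6). ∎

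## Appendix C: Proofs for the leader's optimization

**Proof of Theorem 4:** The upper bound is Theorem 3. For the lower bounds, take any scheme and any symmetric NE with $P(F)\le\delta$.

Let $\mathcal D$ be the $\sigma$-field generated by all the data. The influencers' randomization is independent of $\mathcal D$. So, given $\mathcal D$ and the past counts, $Z_t-Z_{t-1}$ is ${\rm Bin}(M-Z_{t-1},p_t)$.

Fix $0\le s\le n$. Conditionally on $\mathcal D$, the process $R_{s+1-t}(k-Z_t)$, $0\le t\le s$, is a submartingale. This follows from (3) while the deficit is positive, and from the monotonicity of $Z_t$ afterwards. Put
$$W_s=k+R_1(k-Z_s)=Z_s+(M-Z_s)\mathbf 1_{\{Z_s<k\}}.$$
Then $E[W_s\mid\mathcal D]\ge k+R_{s+1}(k)$. Since $X_n$ is non-negative and $\mathcal D$-measurable,
$$E[X_nW_s]\ge x\big(k+R_{s+1}(k)\big). \tag{C.1}$$

Take $s=n$. We have $Z\ge W_n-M\mathbf 1_F$ and $E[X_n;F]\le\chi\sqrt\delta$. Together with (6) and (C.1), this gives (8).

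Now take $s=n-1$, and let $H=\{Z_{n-1}<k\}$ and $V=(1-p_n)\mathbf 1_H$. We have $Z\ge W_{n-1}-(M-Z)\mathbf 1_H$. On $H$, failure occurs if nobody vaccinates on day $n$, so $EV^M\le\delta$. Condition on the history before the decisions of day $n$. Since $M\ge2$,
$$E[X_n(M-Z);H]\le M\,E[X_nV]\le M\chi\,(EV^2)^{1/2}\le M\chi\,\delta^{1/M}.$$
Together with (6) and (C.1), this gives the lower bound in (7). ∎

**Proof of Theorem 5:** (i) Pay $x+\epsilon$ on day 1 and nothing later, where $\epsilon>0$. Vaccinating on day 1 then costs $-\epsilon$, and every other plan has non-negative cost. So everyone vaccinates, and $U_k^{\rm un}(\delta)\le Mx$.

For the lower bound, take a sequence of unindexed schemes and symmetric NE with $P(F)\to0$ and $U\le Mx+1$. It suffices to show that $p_1\to1$. Indeed, $E[X_nZ]\ge E[X_nZ_1]=xMp_1$, and (6) then gives $\liminf U\ge Mx$.

Suppose instead that $(1-p_1)^M\ge a>0$ along a subsequence. Pass to a further subsequence on which each incentive $g_t(0)$ at count zero converges in $[0,\infty]$. Let $\tau$ be the first day $t\ge2$ on which the limit is infinite, with $\tau=n+1$ if there is none. Choose $K\ge0$ such that $g_t(0)\le K$ for $2\le t<\tau$ throughout the subsequence. Define
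$$H=\{Z_1=0\}\cap\{\xi_2>T(K+C_i)\}.$$
Since $\xi_2$ is unbounded and independent of $Z_1$, the probability $P(H)$ is bounded away from zero. The influencers know on day 2 whether $H$ has occurred.

On $H$, (1) gives $X_t>K+C_i$ for all $t\ge2$. Vaccinating at count zero on a day $2\le t<\tau$ then costs more than $C_i$, whereas never vaccinating costs at most $C_i$. By induction on $t$, we have $Z_{\tau-1}=0$ almost surely on $H$. If $\tau=n+1$, this contradicts $P(F)\to0$.

If $\tau\le n$, an influencer can change its strategy on $H$ only, and vaccinate on day $\tau$. Its equilibrium cost on $H$ is therefore at most
$$E[X_\tau-g_\tau(0);H]\le x-g_\tau(0)P(H).$$
This cost is also at least $-U$. Thus $U\ge g_\tau(0)P(H)-x\to\infty$, which is again a contradiction.

(ii) Put $v=E\min\{X_n,C_i\}$, so that $x-v=E(X_n-C_i)^+$. Pay $x-v+\epsilon$ on day 1 and nothing later. Vaccinating on day 1 costs $v-\epsilon$. Since $k=M$, an influencer who never vaccinates bears $C_i$ with certainty. Hence any plan that skips day 1 costs
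$$E\big[X_n\mathbf 1_{\{\text{vaccinates}\}}+C_i\mathbf 1_{\{\text{does not}\}}\big]\ge v.$$
So everyone vaccinates on day 1, and $U_M^*(\delta)\le U_M^{\rm un}(\delta)\le M(x-v)$.

Conversely, under any scheme an influencer can wait until day $n$ and vaccinate exactly when $X_n<C_i$. This costs at most $v$. Summing the equilibrium costs as in Lemma 6, and using $Z\ge M(1-\mathbf 1_F)$, we get
$$U\ge E[X_nZ]-Mv\ge M(x-v)-M\chi\sqrt\delta.\qquad∎$$

**Proof of Corollary 2:** By Theorems 4 and 5(ii), the two costs converge to $x(k+R_n(k))$ and $x\theta M$ as $\delta\to0$. For fixed $n\ge2$, Theorem 2 gives $R_n(k)/M\to0$ as $M\to\infty$, uniformly in $k<M$. ∎
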